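\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mdframed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\Grid}{\mathsf{Grid}}
\newcommand{\Boxes}{\mathsf{Boxes}}
\newcommand{\Regions}{\mathsf{Regions}}
\newcommand{\Select}{\mathsf{Select}}
\newcommand{\Learn}{\mathsf{Learn}}

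\title{Differentially Private Learning of Geometric Classes:\\
Sample Complexity Logarithmic in the Littlestone Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concept class of sign rank $d$ is an arbitrary family of halfspaces over an arbitrary set of points $\cX\subset\R^d$. Nissim, Tsfadia and Yan showed that $\poly(d)\cdot\tilde O(\log^*|\cX|)$ examples suffice for learning such a class privately. Private learnability, however, is governed by the Littlestone dimension $L$, and $|\cX|$ is not bounded by any function of $d$ and $L$. The best bound that does not involve $|\cX|$ is the general $\tilde O(L)$ bound of Moran and Yan. Stemmer and Tsfadia proved that it is tight even at VC dimension two.

We show that geometric classes bypass this lower bound by an exponential margin. Every class of sign rank $d$ and Littlestone dimension $L$ has a differentially private, proper, agnostic learner with sample complexity $\poly(d)\cdot\log L$, regardless of the size of the domain. The result extends to every subclass of a semi-algebraic class. For constant $d$, the private sample complexity of every such class therefore lies between $\Omega(\log^*L)$ and $O(\log L)$. The learner makes no call to an interior point algorithm. It surrounds the target with boxes whose side lengths are independent random variables, and it rounds these lengths using a sample whose size does not depend on $L$.
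\end{abstract}

\tableofcontents

\section{Introduction}

A learner that is trained on personal records should not reveal them. Kasiviswanathan et al.~\cite{KLNRS} formalized this requirement by asking for PAC learners that satisfy the following definition.

\begin{definition}[Differential Privacy~\cite{DMNS}]
Two datasets are neighbors if one is obtained from the other by replacing one record. A randomized algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private if all neighbors $S,S'$ and all events $E$ satisfy
\[
\Pr[\mathcal A(S)\in E]\le e^\eps\Pr[\mathcal A(S')\in E]+\delta .
\]
\end{definition}

Without privacy, the number of examples needed to learn a class is proportional to its VC dimension. With privacy, a class is learnable exactly when its Littlestone dimension $L$ is finite~\cite{ALMM,BLM}. The cost, though, can be as small as about $\log^*L$ or as large as about $L$. This work shows that classes with a low-dimensional geometric description are never near the upper end of this range.

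\subsection{Existing Results}

In this subsection the accuracy and privacy parameters are suppressed.

\paragraph{Bounds in terms of the domain.}
Thresholds over a finite domain $\cX$ have private sample complexity $\tilde\Theta(\log^*|\cX|)$~\cite{BNSV,ALMM,CLNSS}. For halfspaces in $\R^d$, Beimel et al.~\cite{BMNS} and Kaplan et al.~\cite{KMST} obtained $\poly(d)\cdot2^{O(\log^*|\cX|)}$. Nissim, Tsfadia and Yan~\cite{NTY} removed the exponential and obtained $\tilde O(d^{5.5}\log^*|\cX|)$. Karni and Tsfadia~\cite{KT} lowered the exponent of $d$ to $2.5$.

These bounds also apply to every class that embeds into halfspaces in $\R^d$, that is, to every class of \emph{sign rank} at most $d$. Nissim et al.\ point out one consequence. Classes of VC dimension one have sign rank at most three~\cite{AMY}, so they can be learned from $\tilde O(\log^*|\cX|)$ examples. An embedding of this kind pays for all halfspaces, even when the embedded class is much simpler. Point functions, for example, have $L=1$ on a domain of any size.

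\paragraph{Bounds in terms of the Littlestone dimension.}
Every class requires $\Omega(\log^*L)$ examples~\cite{ALMM}. The general upper bound was improved in a series of works~\cite{BLM,GGKM,Lyu}, and is now $\tilde O(L)$ by Moran and Yan~\cite{MY}.

For VC dimension one, Yan~\cite{Yan} replaced $\log^*|\cX|$ by $\log^*L$, using the tree structure of these classes. This led to the conjecture that $\poly(\mathrm{VC},\log^*L)$ examples always suffice. Stemmer and Tsfadia~\cite{ST} refuted it with classes of VC dimension two that require $\Omega(L\log L)$ examples. Their result also rules out the weaker bound $\poly(\mathrm{VC},\log L)$.

Thus, the improvement for VC dimension one does not extend to small VC dimension. It may still extend to small sign rank, which is the property used in~\cite{NTY}. To our knowledge, even for constant sign rank, no bound better than $\tilde O(L)$ was known without a dependence on $|\cX|$.

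\begin{mdframed}
Can every class of sign rank $d$ and Littlestone dimension $L$ be learned privately from $\poly(d,\log L)$ examples?
\end{mdframed}

We answer this question positively.

\subsection{Our Results}

\subsubsection{Listing a Fixed Region from a Small Sample}

The halfspace learners above choose real coordinates by solving interior point problems. This costs $\Omega(\log^*|\cX|)$ examples~\cite{BNSV}, so we cannot expect independent samples to agree on a coordinate. We ask for less. Let $\Theta\subset\R^d$ be the set of normal vectors of the concepts, and let $\Phi$ be a monotone integer-valued function on subsets of $\Theta$. We want independent samples to find the same subset \emph{as far as $\Phi$ can tell}.

\begin{theorem}[Informal]\label{thm:intro:list}
Let $\Phi\colon2^\Theta\to\{0,\dots,R\}$ be monotone. There is an algorithm that takes $\poly(d/\alpha)$ unlabeled examples and lists $2^{\poly(d/\alpha)}R^{O(d^3)}$ subsets of $\Theta$, with the following guarantee. For every distribution and every $\theta^*\in\Theta$ there is a fixed set $V^*\ni\theta^*$ whose halfspaces all agree on a $1-\alpha$ fraction of the distribution. With probability at least $0.9$, the list contains a set $V\supseteq V^*$ with $\Phi(V)=\Phi(V^*)$.
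\end{theorem}

The sample size is independent of $R$, so the sample is far too small to locate the jumps of $\Phi$ statistically. The proof has two parts.

The first part concerns a monotone function of $k$ \emph{independent} random variables. We show that the jumps of the function along $O(k^2)$ suitably chosen axis-parallel lines define a grid. With high probability, a fresh point can be rounded to this grid without changing the value of the function. The reason is symmetry: the line through the fresh point is unlikely to have a closer jump than all the lines that were sampled.

The second part creates the independence. We split the distribution into $d$ pieces and find, for each piece, a triangular coordinate system. In these coordinates, a box around $\theta^*$ contains only halfspaces that are accurate on the piece, even if each of its side lengths is computed from a different sample. The algorithm does not know the pieces or the coordinate systems, but it can enumerate sufficiently good guesses for them.

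\subsubsection{Applications}

\paragraph{Classes of small sign rank.}
Using the irreducibility technique of Ghazi et al.~\cite{GGKM} and Lyu~\cite{Lyu}, we define a function $\Phi$ with $R=\poly(L)$. For this $\Phi$, two nested subclasses with the same value determine nearly the same set of hypotheses. Sample and aggregate~\cite{NRS} then gives our main result.

\begin{theorem}[Main theorem]\label{thm:intro:main}
Let $\cC$ be a class over a finite domain, with sign rank at most $d$ and Littlestone dimension at most $L$, where $L\ge2$. Then $\cC$ has an $(\eps,\delta)$-differentially private, proper, agnostic $(\alpha,\beta)$-learner with sample complexity
\[
\poly\left(\frac d\alpha\right)\cdot\frac1\eps\log\frac{L}{\eps\delta\beta}.
\]
\end{theorem}

For constant sign rank, this is an exponential improvement over~\cite{MY}. It also restricts future lower bounds: for $\delta=1/\poly(L)$, a class that requires $L^{\Omega(1)}$ examples must have sign rank $L^{\Omega(1)}$.

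\paragraph{Semi-algebraic classes.}
The theorem holds when labels are determined by several signs. Only the class itself needs to have small Littlestone dimension. The individual signs may have arbitrarily large dimension.

\begin{corollary}\label{cor:intro:semi}
Let $\cC$ be a class over a finite domain, with Littlestone dimension at most $L\ge2$, whose concepts are indexed by an arbitrary subset of $\R^r$. Suppose that the label of each point is determined by the signs of $s$ polynomials of degree at most $\Delta$ in the index. Then Theorem~\ref{thm:intro:main} holds for $\cC$ with $d$ replaced by $s\binom{r+\Delta}{\Delta}$.
\end{corollary}

\paragraph{Sparse concepts.}
Fix any finite set of points in $\R^d$, and consider the halfspaces, balls or axis-parallel boxes that contain at most $T$ of them. These classes have $L\le T$, because the all-positive branch of a shattered tree consists of distinct points. Corollary~\ref{cor:intro:semi} learns them from $\poly(d)\cdot\log T$ examples, however large the point set is.

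\subsection{Open Questions}

We do not reach the $\Omega(\log^*L)$ lower bound. It remains open whether $\poly(d,\log^*L)$ examples suffice for sign rank $d$. In particular, for the class of \emph{all} halfspaces over a grid, the bounds of~\cite{NTY,KT} remain better than ours. Our polynomial in $d$ has a large degree, which we did not optimize, and the learner is not computationally efficient. It would also be interesting to replace $\binom{r+\Delta}{\Delta}$ in Corollary~\ref{cor:intro:semi} by $\poly(r,\log\Delta)$.

\section{Preliminaries}

\subsection{Notations}

Logarithms are to base two. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis of $\R^d$, and let $E_i=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_i)$, with $E_0=\{0\}$. The \emph{symmetric hull} of a finite set $T\subset\R^d$ is the convex hull of $T\cup(-T)\cup\{0\}$. For a symmetric hull $K$, define
\[
r_i(K)=\max\{v_i: v\in K\cap E_i\}.
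\]
This quantity is nonnegative and monotone in $K$, and $r_i(bK)=b\,r_i(K)$ for $b>0$.

\begin{fact}\label{fact:net}
Let $K\subset\R^d$ be a symmetric hull, let $T\subseteq bK$, and let $\gamma>0$. There is a set $\cN\subseteq T$ of size at most $(1+2b/\gamma)^d$ with $T\subseteq\cN+\gamma K$.
\end{fact}

This is the usual volume bound for a maximal separated set, applied in the span of $K$. We call $\cN$ a $\gamma K$-net of $T$.

\subsection{Learning Theory}

Throughout, $\cX$ is finite and $\cC\subseteq\{0,1\}^\cX$ is nonempty. For a distribution $\cD$ on $\cX\times\{0,1\}$, let $\err_\cD(h)=\Pr_{(x,y)\sim\cD}[h(x)\ne y]$. An \emph{agnostic $(\alpha,\beta)$-learner} receives i.i.d.\ examples from an arbitrary $\cD$. With probability at least $1-\beta$, it outputs $h$ with $\err_\cD(h)\le\min_{c\in\cC}\err_\cD(c)+\alpha$. It is \emph{proper} if always $h\in\cC$.

For $V\subseteq\cC$ and a set $\sigma$ of labeled points, $V|_\sigma$ is the set of concepts in $V$ that are consistent with $\sigma$. For a function $h$ and $Y\subseteq\cX$, we write $h[Y]=\{(x,h(x)):x\in Y\}$.

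\begin{definition}[Littlestone dimension~\cite{Lit}]
Let $\Ldim(\emptyset)=-1$. A nonempty class $V$ has $\Ldim(V)\ge0$. For $j\ge0$, it has $\Ldim(V)\ge j+1$ exactly when some $x$ satisfies $\Ldim(V|_{\{(x,y)\}})\ge j$ for both $y=0$ and $y=1$.
\end{definition}

The Littlestone dimension is monotone under inclusion, and it is at least the VC dimension.

\begin{theorem}[\cite{HW}]\label{thm:HW}
Let a family of subsets of $\cX$ have VC dimension at most $v$, where $v\ge1$, and let $\xi\in(0,1/2)$. For every distribution on $\cX$, there is a set of $O(\frac v\xi\log\frac v\xi)$ points that meets every member of the family of probability greater than $\xi$.
\end{theorem}

\subsection{Differential Privacy}

We use a single private primitive.

\begin{theorem}[Sparse selection~\cite{GKM}; see also~\cite{GGKM}]\label{thm:select}
Let $\eps,\delta,\beta\in(0,1)$. There is an algorithm $\Select$ whose input consists of $t$ subsets of a finite universe, each of size at most $\Lambda$. It is $(\eps,\delta)$-differentially private with respect to replacing one subset. Define the count of an element as the number of subsets that contain it. With probability at least $1-\beta$, the count of the output is within $O(\frac1\eps\log\frac{t\Lambda}{\eps\delta\beta})$ of the largest count.
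\end{theorem}

\subsection{Halfspaces and Sign Rank}

\begin{definition}\label{def:rep}
A \emph{$(d,s)$-representation} of $\cC$ assigns a vector $\theta_c\in\R^d$ to each $c\in\cC$ and vectors $\phi_1(x),\dots,\phi_s(x)\in\R^d$ to each $x\in\cX$. For each $x$, the label $c(x)$ must be a function of $(\sign\ip{\theta_c,\phi_i(x)})_{i\in[s]}\in\{-1,0,1\}^s$. The \emph{sign rank} of $\cC$ is the least $d$ for which there is a $(d,1)$-representation with $\sign\ip{\theta_c,\phi_1(x)}=2c(x)-1$.
\end{definition}

We may assume that none of the inner products is zero, at the price of passing to a $(d+1,2s)$-representation. Indeed, let $\iota>0$ be smaller than the absolute value of every nonzero inner product. Replace $\theta_c$ by $(\theta_c,1)$, and replace $\phi_i(x)$ by the two vectors $(\phi_i(x),\pm\iota)$.

Distinct concepts have distinct vectors, so we identify $\cC$ with $\Theta=\{\theta_c:c\in\cC\}$.

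\section{Our Listing Scheme}\label{sec:list}

This section proves Theorem~\ref{thm:intro:list}. It uses neither privacy nor the Littlestone dimension.

\subsection{The Case of Independent Coordinates}

Let $\Gamma=\{0\}\cup\{2^j:j\in\mathbb Z\}$. For $y\ge0$, let $\lfloor y\rfloor_\Gamma$ be the largest element of $\Gamma$ that is at most $y$.

Let $F\colon\Gamma^k\to\{0,\dots,R\}$ be non-increasing in every coordinate. On an axis-parallel line, the nonempty level sets of $F$ form at most $R+1$ intervals of $\Gamma$, which we call \emph{steps}. We say that $F$ is \emph{regular} if every step has a least element.

\begin{mdframed}
\textbf{Algorithm $\Grid$}

\noindent\textbf{Inputs:} A regular function $F$, and $k$ batches, each consisting of $n$ points of $\Gamma^k$.

\noindent\textbf{Operation:} For $i=1,\dots,k$:
\begin{enumerate}
\item For any $u\in\Gamma^k$, write $u^{[i-1]}=(\pi_1(u_1),\dots,\pi_{i-1}(u_{i-1}),u_i,\dots,u_k)$.
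\item For each $u$ in batch $i$, consider the line through $u^{[i-1]}$ in direction $i$. Let $G_i$ be the set of least elements of all the steps on these $n$ lines.
\item For $y\in\Gamma$, let $\pi_i(y)=\max\{y'\in G_i:y'\le y\}$.
\end{enumerate}
Output $G=G_1\times\dots\times G_k$.
\end{mdframed}

Note that $0\in G_i$, so $\pi_i$ is well defined.

\begin{lemma}\label{lem:grid}
The output always satisfies $|G|\le(n(R+1))^k$. Suppose that the input points and one more point $\rho$ are drawn independently from a product distribution on $\Gamma^k$. Then, with probability at least $1-k/(n+1)$, there is $q\in G$ with $q\le\rho$ coordinatewise and $F(q)=F(\rho)$.
\end{lemma}

\begin{proof}
The size bound is immediate. Take $q=\rho^{[k]}$, which belongs to $G$ and is at most $\rho$. It suffices to show, for each $i$, that $F(\rho^{[i]})\ne F(\rho^{[i-1]})$ with probability at most $1/(n+1)$.

Condition on the first $i-1$ batches, which fixes $\pi_1,\dots,\pi_{i-1}$, and on $y=\rho_i$. For a point $u$, let $a(u)$ be the least element of the step that contains $y$ on the line through $u^{[i-1]}$ in direction $i$. The value $a(u)$ depends only on the coordinates of $u$ other than the $i$-th.

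Let $u^1,\dots,u^n$ be batch $i$. Since the distribution is a product, the variables $a(\rho),a(u^1),\dots,a(u^n)$ are i.i.d.\ under our conditioning. Hence $a(\rho)$ is strictly larger than all the others with probability at most $1/(n+1)$. Otherwise, some $j$ satisfies
\[
a(\rho)\le a(u^j)\le\pi_i(y)\le y,
\]
where the middle inequality holds because $a(u^j)\in G_i$ and $a(u^j)\le y$. Then $\pi_i(y)$ and $y$ lie in the same step of the line through $\rho^{[i-1]}$, so $F(\rho^{[i]})=F(\rho^{[i-1]})$.
\end{proof}

\subsection{Extending to Halfspaces}

Fix a finite set $\Theta\subset\R^d$, an accuracy $\alpha\in(0,1)$, and a function $\Phi\colon2^\Theta\to\{0,\dots,R\}$ that is non-decreasing under inclusion, where $R\ge2$. We use the sample-size parameters
\begin{gather*}
k=d^2,\qquad n=100k,\qquad n_0=\lceil9d^3/\alpha\rceil,\qquad g=\lceil\log(300d^3(k+1))\rceil,\\
m=(1+nk^2)\,g\,n_0,\qquad \xi=\frac1{100m^2},\qquad N=\lceil\xi^{-1}\ln(1/\xi)\rceil,
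\end{gather*}
and the precision parameters
\[
M=d^22^{d+1},\qquad H=100R,\qquad \eta=\frac1{4MH},\qquad \gamma=\frac{\eta}{2d^2}.
\]
A \emph{block} is a sequence of $gn_0$ vectors.

For the analysis, fix $\theta^*\in\Theta$ and a distribution $\mu$ with finite support $Z\subset\R^d$, such that $\ip{\theta^*,z}\ne0$ for all $z\in Z$. We normalize each $z\in Z$ by a power of two:
\[
\ex(z)=\lfloor\log|\ip{\theta^*,z}|\rfloor,\qquad \hat z=2^{-\ex(z)}z,\qquad\text{so that}\qquad 1\le|\ip{\theta^*,\hat z}|<2 .
\]
For $A\subseteq Z$, let $K(A)$ be the symmetric hull of $\{\hat z:z\in A\}$.

We first assign a piece and a level to most points of $Z$. Next, we give an algorithm that is told the normalization, piece and level of each sample point. Finally, we show how to guess this information.

\subsubsection{Pieces and Levels}

Fix a total order on the linearly independent subsets $B\subseteq Z$. Compare them first by cardinality, then by the $|B|$-dimensional volume of the parallelepiped spanned by $\{\hat b:b\in B\}$, and then arbitrarily. For $A\subseteq Z$, let $B(A)$ be the largest such set contained in $A$. This is the usual maximum-volume basis, or barycentric spanner~\cite{AK}. We say that $B$ \emph{covers} $z$ if $\hat z=\sum_{b\in B}c_b\hat b$ with all $|c_b|\le1$.

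\begin{lemma}\label{lem:basis}
For every $A\subseteq Z$, the set $B(A)$ covers every point of $A$. Moreover, for independent $z\sim\mu$ and $U\sim\mu^{n_0}$,
\[
\Pr[z\in A\text{ and }B(U\cap A)\text{ does not cover }z]\le d/n_0 .
\]
\end{lemma}

\begin{proof}
Since its cardinality is maximal, $B(A)$ spans $A$. If some $z\in A$ had a coefficient $|c_b|>1$, then replacing $b$ by $z$ would increase the volume.

For the second claim, draw $n_0+1$ points, and let $B$ be the basis of those that lie in $A$. Deleting one draw changes the basis only if that draw is the only occurrence of an element of $B$. There are at most $d$ such draws. Every other draw in $A$ is covered by the basis of the remaining ones. The claim follows by symmetry.
\end{proof}

Each $U\in Z^{n_0}$ defines disjoint \emph{pieces} $A_1(U),\dots,A_d(U)\subseteq Z$ as follows. List $B(U)$ as $b_1,b_2,\dots$ in a fixed order, and suppose that it covers $z$, with $\hat z=\sum_ac_a\hat b_a$. Then
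\[
1\le|\ip{\theta^*,\hat z}|\le2\sum_a|c_a|,
\]
so $|c_a|\ge1/(2d)$ for some $a$. Put $z$ in $A_a(U)$ for the first such $a$. Points that are not covered belong to no piece.

Within a piece, differences of exponents can be estimated without knowing $\theta^*$. For $z\in A_a(U)$, let $\kappa(z)$ be the coefficient of $b_a$ when the unnormalized vector $z$ is written in the unnormalized basis $B(U)$. Then $\kappa(z)=c_a2^{\ex(z)-\ex(b_a)}$ with $1/(2d)\le|c_a|\le1$. Consequently,
\begin{equation}\label{eq:link}
\Bigl|\ex(z)-\ex(z')-\log|\kappa(z)/\kappa(z')|\Bigr|\le\log(2d)\qquad\text{for all }z,z'\in A_a(U).
\end{equation}
We say that $U$ \emph{links} two points if they lie in the same piece of $U$.

\begin{lemma}\label{lem:pieces}
There are disjoint sets $A_1,\dots,A_d\subseteq Z$ of total probability at least $1-3d/n_0$ with the following property. Draw $S\sim\mu^m$ and $U_1,\dots,U_N\sim\mu^{n_0}$ independently. With probability at least $0.98$, every two entries of $S$ that lie in the same $A_a$ are linked by some $U_l$.
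\end{lemma}

\begin{proof}
We use the averaging argument known as dependent random choice~\cite{FS}. Call a pair $(z,z')$ \emph{weak} if a random $U$ links it with probability less than $\xi$.

For random $U,z,z'$, the probability that the pair is weak and linked by $U$ is at most $\xi$. By Lemma~\ref{lem:basis}, the expected probability of the points outside the pieces of $U$ is at most $d/n_0$. By Markov's inequality, there is a fixed $U^*$ for which these two quantities are at most $3\xi$ and $3d/n_0$, respectively. Set $A_a=A_a(U^*)$.

The sample $S$ has fewer than $m^2/2$ pairs of entries. With probability at least $1-3\xi m^2/2=0.985$, none of them is a weak pair inside one $A_a$. A pair that is not weak is linked by no $U_l$ with probability at most $e^{-\xi N}\le\xi$. A union bound over the pairs adds at most $0.005$ to the failure probability.
\end{proof}

From now on, the pieces are the fixed sets $A_1,\dots,A_d$. We peel each of them $3d$ times. Let $A_{a,0}=A_a$, and for $0\le j<3d$ let
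\[
A_{a,j+1}=\Bigl\{z\in A_{a,j}:\ \Pr_{U\sim\mu^{n_0}}\bigl[\hat z\in d\cdot K(U\cap A_{a,j})\bigr]\ge\tfrac12\Bigr\}.
\]
The \emph{level} of $z\in A_a$ is the largest $j$ with $z\in A_{a,j}$.

If $B(U\cap A_{a,j})$ covers $z$, then $\hat z\in d\cdot K(U\cap A_{a,j})$. Lemma~\ref{lem:basis} therefore gives $\mu(A_{a,j}\setminus A_{a,j+1})\le2d/n_0$, and so
\begin{equation}\label{eq:mass}
\mu\Bigl(\bigcup_aA_{a,3d}\Bigr)\ge1-\frac{3d}{n_0}-\frac{6d^3}{n_0}\ge1-\alpha .
\end{equation}

Write $K_{a,j}=K(A_{a,j})$; these sets shrink as $j$ grows. For a block $W$, write $K^W_{a,j}=K(W\cap A_{a,j})$. We always have $K^W_{a,j}\subseteq K_{a,j}$. We call $W$ \emph{good} if also
\[
K_{a,j+1}\subseteq d^2K^W_{a,j}\qquad\text{for all }a\in[d]\text{ and }0\le j<3d .
\]

\begin{lemma}\label{lem:good}
A random block fails to be good with probability at most $1/(100(k+1))$.
\end{lemma}

\begin{proof}
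A block consists of $g$ independent samples of size $n_0$. Hence, for each $b\in B(A_{a,j+1})$, we have $\hat b\in dK^W_{a,j}$ except with probability $2^{-g}$. There are at most $3d^3$ triples $(a,j,b)$, and $3d^32^{-g}\le1/(100(k+1))$. If all these events hold, then $W$ is good, because $B(A_{a,j+1})$ has at most $d$ elements and covers $A_{a,j+1}$.
\end{proof}

\subsubsection{Boxes with Independent Side Lengths}

For $a,i\in[d]$, choose a vector $w_{a,i}\in E_i$ whose $i$-th coordinate is $1$ and such that
\[
r_i(K_{a,3i-2})\cdot w_{a,i}\in K_{a,3i-2}.
\]
Such a vector exists by the definition of $r_i$. If $r_i(K_{a,3i-2})=0$, take $w_{a,i}=\mathbf e_i$.

Index the coordinates of $\Gamma^k$ by the pairs $(a,i)$. For $\rho\in\Gamma^k$ and $\sigma\ge0$, define
\begin{align*}
\|u\|_{a,\rho}&=\max_{i\in[d]}\ \rho_{a,i}|\ip{u,w_{a,i}}|,\\
V_\sigma(\rho)&=\{\theta\in\Theta:\ \text{for every $a$ there is $\lambda>0$ with }\|\lambda\theta-\theta^*\|_{a,\rho}\le\sigma\}.
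\end{align*}
Clearly $\theta^*\in V_\sigma(\rho)$. We call $\rho$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\frac{r_i(K_{a,3i})}{2d^2}\le\rho_{a,i}\le r_i(K_{a,3i-1})\qquad\text{for all }a,i .
\end{equation}

This condition constrains each coordinate separately. For any good block $W$, the value $\rho_{a,i}=\lfloor r_i(K^W_{a,3i-1})\rfloor_\Gamma$ satisfies it. We may therefore compute different coordinates from independent blocks.

\begin{lemma}\label{lem:cover}
Let $\rho$ be admissible.
\begin{enumerate}
\item For all $a\in[d]$, $0\le i\le d$, $v\in K_{a,3i}\cap E_i$ and $u\in\R^d$, we have $|\ip{u,v}|\le M\|u\|_{a,\rho}$.
\item If $\sigma<1/M$, then $\sign\ip{\theta,z}=\sign\ip{\theta^*,z}$ for all $\theta\in V_\sigma(\rho)$ and all $z\in\bigcup_aA_{a,3d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the first item by induction on $i$, with $M_i=2d^2(2^i-1)\le M$ in place of $M$. For $i=0$, we have $v=0$.

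Let $i\ge1$. Then $|v_i|\le r_i(K_{a,3i})$, which has two consequences. First, \eqref{eq:adm} gives $|v_i|\le2d^2\rho_{a,i}$, so
\[
|\ip{u,v_iw_{a,i}}|\le2d^2\|u\|_{a,\rho}.
\]
Second, $|v_i|\le r_i(K_{a,3i-2})$, so $v_iw_{a,i}\in K_{a,3i-2}$. Both $v$ and $v_iw_{a,i}$ thus lie in $K_{a,3i-3}$, and
\[
v-v_iw_{a,i}\in2\,(K_{a,3(i-1)}\cap E_{i-1}).
\]
By induction, $|\ip{u,v}|\le(2d^2+2M_{i-1})\|u\|_{a,\rho}=M_i\|u\|_{a,\rho}$.

For the second item, let $z\in A_{a,3d}$, and let $\lambda$ be the scalar for $\theta$ and piece $a$. The first item with $i=d$ gives
\[
|\ip{\lambda\theta-\theta^*,\hat z}|\le M\sigma<1\le|\ip{\theta^*,\hat z}|. \qedhere
\]
\end{proof}

The next algorithm enumerates approximations of the directions $w_{a,i}$ and of the center of the box. For each choice, it calls $\Grid$.

\begin{mdframed}
\textbf{Algorithm $\Boxes$}

\noindent\textbf{Inputs:} $m$ vectors, each either discarded or annotated with a piece in $[d]$ and a level in $\{0,\dots,3d\}$. For a block $W$ of the input, $K^W_{a,j}$ denotes the symmetric hull of its vectors of piece $a$ and level at least $j$.

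\noindent\textbf{Operation:}
\begin{enumerate}
\item Split the input into a block $W_0$ and $nk$ groups of $k$ blocks. Index the blocks of each group by the pairs $(a,i)$. Each group defines a point of $\Gamma^k$, whose coordinate $(a,i)$ is $\lfloor r_i(K^W_{a,3i-1})\rfloor_\Gamma$ for the block $W$ with index $(a,i)$.

\item For each $(a,i)$, let $\tau=r_i(K^{W_0}_{a,3i-2})$ and $K=K^{W_0}_{a,3i-3}$. If $\tau=0$, let $\cF_{a,i}=\{(\mathbf e_i,0)\}$. Otherwise, take a $\gamma K$-net $\cN$ of $\{v\in d^2K\cap E_i:v_i=\tau\}$ from Fact~\ref{fact:net}, and let
\[
\cF_{a,i}=\{(v/\tau,\ y/\tau):\ v\in\cN,\ y\in\gamma\mathbb Z\cap[-2d^2,2d^2]\}.
\]

\item A \emph{frame} is a choice of $(\tilde w_{a,i},\zeta_{a,i})\in\cF_{a,i}$ for all $(a,i)$. Given a frame, let $\tilde V_\sigma(\rho)$ be the set of all $\theta\in\Theta$ such that for every $a$ there is $\lambda>0$ with
\[
\max_i\ \rho_{a,i}\,|\ip{\lambda\theta,\tilde w_{a,i}}-\zeta_{a,i}|\le\sigma .
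\]

\item For every frame and every $\ell\in\{0,\dots,H-1\}$, run $\Grid$ on the $nk$ points of Step 1, with the function $F(\rho)=\Phi(\tilde V_{(2\ell+1)\eta}(\rho))$. Output $\tilde V_{(2\ell+1)\eta}(q)$ for every $q$ in the resulting grid.
\end{enumerate}
\end{mdframed}

Three properties of $\Boxes$ hold on every input.

\paragraph{Regularity.}
The set $\tilde V_\sigma(\rho)$ shrinks as $\rho$ grows, so $F$ is non-increasing. Fix an axis-parallel line. If $\theta$ belongs to the set when the free coordinate is $0$, then it also belongs to it for all sufficiently small values of that coordinate, since $(2\ell+1)\eta>0$. As $\Theta$ is finite, $F$ is constant near $0$ on the line. Every step therefore contains $0$ or is bounded away from $0$. In both cases it has a least element.

\paragraph{Size.}
By Fact~\ref{fact:net} and Lemma~\ref{lem:grid}, the number of output sets is at most
\begin{equation}\label{eq:size}
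H\,(1+4d^2/\gamma)^{(d+1)k}\,(n(R+1))^k\le2^{O(d^4)}R^{O(d^3)} .
\end{equation}

\paragraph{Scale invariance.}
We fix the nets in Step 2 so that multiplying $(K,\tau)$ by a power of two multiplies $\cN$ by the same factor. This is done by choosing the net for one representative of each orbit.

Now multiply all the vectors of piece $a$ by a power of two $\omega_a$. The coordinates $(a,i)$ in Step 1 are multiplied by $\omega_a$. The vectors $\tilde w_{a,i}$ do not change, and the numbers $\zeta_{a,i}$ are divided by $\omega_a$. We have
\[
\omega_a\rho_{a,i}\,\bigl|\ip{\lambda\theta,\tilde w_{a,i}}-\zeta_{a,i}/\omega_a\bigr|
=\rho_{a,i}\,\bigl|\ip{\omega_a\lambda\theta,\tilde w_{a,i}}-\zeta_{a,i}\bigr|,
\]
and $\lambda$ ranges over all positive numbers. Multiplication by $\omega_a$ is an order-preserving bijection of $\Gamma$, so the grids are rescaled in the same way. The output of $\Boxes$ is therefore unchanged.

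\medskip
For $S\in Z^m$, the \emph{ideal run} is the run of $\Boxes$ on the normalized entries $\hat z$ of $S$, annotated with their true pieces and levels. Entries outside the pieces are discarded. In this run, the two meanings of $K^W_{a,j}$ coincide.

\begin{lemma}\label{lem:sandwich}
Suppose that $W_0$ is good. Then the ideal run has a frame, depending on the sample only through $W_0$, such that
\[
V_\sigma(\rho)\subseteq\tilde V_{\sigma+\eta}(\rho)\subseteq V_{\sigma+2\eta}(\rho)
\]
for every admissible $\rho$ and every $\sigma\ge0$ with $\sigma+\eta\le1/(2M)$.
\end{lemma}

\begin{proof}
Fix $(a,i)$, and let $\tau$ and $K$ be as in Step 2. Since $W_0$ is good, every admissible $\rho$ satisfies
\[
\rho_{a,i}\le r_i(K_{a,3i-1})\le d^2\tau .
\]

Suppose first that $\tau>0$. As $\tau\le r_i(K_{a,3i-2})$, we have $\tau w_{a,i}\in K_{a,3i-2}\subseteq d^2K$. Hence there is $v\in\cN$ with $v-\tau w_{a,i}\in\gamma K$. Both vectors lie in $E_i$ and have $i$-th coordinate $\tau$, so
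\[
v-\tau w_{a,i}\in\gamma\,(K_{a,3(i-1)}\cap E_{i-1}).
\]
Also, $|\ip{\theta^*,v}|\le2d^2$, because $v\in d^2K$ and $|\ip{\theta^*,\cdot}|\le2$ on $K$. Let $y$ be $\ip{\theta^*,v}$ rounded towards zero to a multiple of $\gamma$. We choose $(\tilde w_{a,i},\zeta_{a,i})=(v/\tau,y/\tau)$. This choice does not depend on $\rho$.

Let $\theta'\in\R^d$ and $u=\theta'-\theta^*$. By Lemma~\ref{lem:cover},
\begin{align*}
\rho_{a,i}\,\bigl|\ip{\theta',\tilde w_{a,i}}-\zeta_{a,i}-\ip{u,w_{a,i}}\bigr|
&=\frac{\rho_{a,i}}\tau\,\bigl|\ip{u,v-\tau w_{a,i}}+\ip{\theta^*,v}-y\bigr|\\
&\le d^2\gamma\,(M\|u\|_{a,\rho}+1).
\end{align*}
If $\tau=0$, then $\rho_{a,i}=0$, and the same bound holds trivially.

Write $\psi=\|u\|_{a,\rho}$ and $\tilde\psi=\max_i\rho_{a,i}|\ip{\theta',\tilde w_{a,i}}-\zeta_{a,i}|$. We have shown that
\[
|\tilde\psi-\psi|\le\tfrac\eta2(M\psi+1).
\]
If $\psi\le1/M$, this gives $|\tilde\psi-\psi|\le\eta$. If $\psi>1/M$, it gives $\tilde\psi\ge(1-\eta M)\psi>1/(2M)$. Thus $\psi\le\sigma$ implies $\tilde\psi\le\sigma+\eta$, which in turn implies $\psi\le\sigma+2\eta$. Applying this to $\theta'=\lambda\theta$ for each piece proves both inclusions.
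\end{proof}

\subsubsection{Guessing the Annotation}

The exponents $\ex(z)$ are unbounded, so we cannot enumerate them. By scale invariance, it suffices to know their differences within each piece. These are provided by~\eqref{eq:link}.

\begin{mdframed}
\textbf{Algorithm $\Regions$}

\noindent\textbf{Inputs:} A sequence $S$ of $m$ vectors, and sequences $U_1,\dots,U_N$ of $n_0$ vectors each.

\noindent\textbf{Operation:} Output the union of the outputs of Step 3, over all choices in Steps 1 and 2.
\begin{enumerate}
\item For each entry of $S$, either discard it or choose a piece and a level. Let $z_a$ be the first entry that is assigned piece $a$.
\item For each other entry $z$ of piece $a$:
\begin{enumerate}
\item Choose $l\in[N]$, a linearly independent set $B\subseteq U_l$ whose span contains $z$ and $z_a$, and an element of $B$ whose coefficients $\kappa(z)$ and $\kappa(z_a)$ in these two vectors are nonzero.
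\item Choose an integer $f$ within $\log(2d)$ of $\log|\kappa(z)/\kappa(z_a)|$, and replace $z$ by $2^{-f}z$.
\end{enumerate}
\item Run $\Boxes$ on the resulting annotated vectors.
\end{enumerate}
\end{mdframed}

\begin{theorem}[Restatement of Theorem~\ref{thm:intro:list}]\label{thm:list}
Algorithm $\Regions$ depends only on $\Theta$, $\Phi$, $R$ and $\alpha$. It takes $m+Nn_0=\poly(d/\alpha)$ vectors, and it satisfies the following.
\begin{enumerate}
\item \textbf{Size:} On every input, it outputs at most $2^{\poly(d/\alpha)}R^{O(d^3)}$ subsets of $\Theta$.
\item \textbf{Accuracy:} Let $\theta^*\in\Theta$, and let $\mu$ be a finitely supported distribution on vectors that are not orthogonal to $\theta^*$. There is a set $V^*\subseteq\Theta$ with $\theta^*\in V^*$ and
\[
\Pr_{z\sim\mu}\bigl[\exists\theta\in V^*:\ \sign\ip{\theta,z}\ne\sign\ip{\theta^*,z}\bigr]\le\alpha .
\]
On i.i.d.\ inputs from $\mu$, with probability at least $0.9$, some output set $V$ satisfies $V\supseteq V^*$ and $\Phi(V)=\Phi(V^*)$.
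\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Size:} Each of the $m$ entries has at most
\[
(d+1)(3d+1)\cdot N(n_0+1)^dd\cdot(2\log(2d)+1)
\]
choices. So $\Boxes$ is run $2^{\poly(d/\alpha)}$ times, and~\eqref{eq:size} applies to each run.

\smallskip\noindent
\textbf{Accuracy:} For the analysis, draw $k$ additional blocks $W_{a,i}$ and a uniform $\ell\in\{0,\dots,H-1\}$, all independent of each other and of the input. Set
\[
\rho_{a,i}=\lfloor r_i(K^{W_{a,i}}_{a,3i-1})\rfloor_\Gamma .
\]
Then $\rho$ and the $nk$ points in Step 1 of the ideal run are i.i.d.\ from a product distribution, and they are independent of $(W_0,\ell)$. In the ideal run, consider the frame of Lemma~\ref{lem:sandwich}. If $W_0$ is not good, consider any frame determined by $W_0$. We need four events.

\begin{enumerate}
\item[(a)] \emph{The output of $\Regions$ contains the output of the ideal run.} Suppose that the event of Lemma~\ref{lem:pieces} holds. By~\eqref{eq:link}, one of the choices uses the true pieces and levels, and takes $f=\ex(z)-\ex(z_a)$ for every entry. The vectors of piece $a$ then equal $2^{\ex(z_a)}\hat z$. By scale invariance, this choice gives the output of the ideal run. So (a) fails with probability at most $0.02$.

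\item[(b)] \emph{The block $W_0$ and all the blocks $W_{a,i}$ are good.} By Lemma~\ref{lem:good}, this fails with probability at most $0.01$. When it holds, $\rho$ is admissible.

\item[(c)] \emph{We have $\Phi(V_{2\ell\eta}(\rho))=\Phi(V_{(2\ell+2)\eta}(\rho))$.} For fixed $\rho$, the value $\Phi(V_\sigma(\rho))$ is non-decreasing in $\sigma$, so it increases at most $R$ times. Thus (c) fails with probability at most $R/H=0.01$.

\item[(d)] \emph{The grid of the ideal run for this frame and this $\ell$ contains a point $q\le\rho$ with $F(q)=F(\rho)$.} Conditioning on $(W_0,\ell)$ fixes $F$. By Lemma~\ref{lem:grid}, (d) fails with probability at most $k/(n+1)<0.01$.
\end{enumerate}

Suppose that all four events hold, and let $V=\tilde V_{(2\ell+1)\eta}(q)$. By (a), $V$ is in the output. Since $(2\ell+1)\eta\le2H\eta=1/(2M)$, Lemma~\ref{lem:sandwich} gives
\[
V_{2\ell\eta}(\rho)\subseteq\tilde V_{(2\ell+1)\eta}(\rho)\subseteq V_{(2\ell+2)\eta}(\rho).
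\]
By (c), $\Phi$ has the same value on these three sets. By (d), $V$ contains the middle one and has this value too.

Hence, with probability at least $0.95$, the point $\rho$ is admissible and the output contains a superset of $V_{2\ell\eta}(\rho)$ with the same value of $\Phi$. The pair $(\rho,\ell)$ is independent of the input. By averaging, we can fix it so that this event has probability at least $0.95$ over the input alone. The fixed $\rho$ is then admissible. Set $V^*=V_{2\ell\eta}(\rho)$. The bound on disagreement follows from Lemma~\ref{lem:cover} and~\eqref{eq:mass}.
\end{proof}

\section{Privately Learning Geometric Classes}\label{sec:learn}

Section~\ref{sec:potential} defines the function $\Phi$, and Section~\ref{sec:learner} describes the learner. Throughout, $\Ldim(\cC)\le L$ and $L\ge2$.

\subsection{Additional Preliminaries for Littlestone Classes}\label{sec:potential}

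This subsection adapts the irreducible classes of Ghazi et al.~\cite{GGKM} and the essential hypotheses of Lyu~\cite{Lyu}. We need a version that is monotone in the class, so we give the proofs.

Fix an integer $P\ge1$, and let $P_j=2^{L-j}P$. For $V\subseteq\cC$ and $0\le j\le L$, define
\[
\cE_j(V)=\bigl\{h\in\{0,1\}^\cX:\ \Ldim(V|_{h[Y]})\ge j\text{ for all }Y\subseteq\cX\text{ with }|Y|\le P_j\bigr\}.
\]
These sets grow with $V$, and $V\subseteq\cE_0(V)$. For nonempty $V$, let $j(V)$ be the largest $j$ with $\cE_j(V)\ne\emptyset$, and write $\cE(V)=\cE_{j(V)}(V)$. Directly from the definition,
\begin{equation}\label{eq:realizable}
\text{on any set of at most $P$ points, each $h\in\cE(V)$ agrees with some concept of $V$.}
\end{equation}

\begin{lemma}\label{lem:essential}
For every nonempty $V\subseteq\cC$, we have $|\cE(V)|\le(2^LP)^L$.
\end{lemma}

\begin{proof}
Let $j_0=j(V)$. We build a tree whose nodes are sets $\sigma$ of labeled points, starting from $\sigma=\emptyset$. A node is a leaf if $\Ldim(V|_\sigma)\le j_0$.

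Otherwise, let $j=\Ldim(V|_\sigma)>j_0$. For each $x$, choose a label $f(x)$ such that adding $(x,1-f(x))$ to $\sigma$ makes the dimension smaller than $j$. Such a label exists by the definition of $\Ldim$. Since $\cE_j(V)=\emptyset$, there is a set $Y$ with $|Y|\le P_j$ and $\Ldim(V|_{f[Y]})<j$. The children of $\sigma$ are
\[
\sigma\cup f[Y]\qquad\text{and}\qquad\sigma\cup\{(x,1-f(x))\}\quad\text{for }x\in Y .
\]
Each child has dimension smaller than $j$. Every function that is consistent with $\sigma$ is consistent with one of the children.

The dimension strictly decreases along each branch. Hence the tree has at most $\prod_{j=j_0+1}^L(P_j+1)\le(2^LP)^L$ leaves, and each leaf has at most $\sum_{j=j_0+1}^LP_j\le P_{j_0}-1$ elements. Every function is consistent with some leaf.

Suppose that two distinct $h,h'\in\cE(V)$ are consistent with the same leaf $\sigma$, and let $h(x)\ne h'(x)$. By the definition of $\cE_{j_0}$, restricting $V|_\sigma$ by either label of $x$ leaves dimension at least $j_0$. Then $\Ldim(V|_\sigma)>j_0$, which is a contradiction.
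\end{proof}

Let $Q=1+\lceil L(L+\log P)\rceil$ and $R=(L+1)Q$. Define $\Phi(\emptyset)=0$, and for nonempty $V$ define
\begin{equation}\label{eq:Phi}
\Phi(V)=1+Q\cdot j(V)+\lfloor\log|\cE(V)|\rfloor .
\end{equation}

\begin{corollary}\label{cor:Phi}
The function $\Phi$ is monotone and takes values in $\{0,\dots,R\}$. If $\emptyset\ne V^*\subseteq V$ and $\Phi(V^*)=\Phi(V)$, then $\cE(V^*)\subseteq\cE(V)$ and $|\cE(V)|<2|\cE(V^*)|$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:essential}, the last term of~\eqref{eq:Phi} lies in $\{0,\dots,Q-1\}$. The index $j(\cdot)$ is monotone. If $j(V^*)<j(V)$, then $\Phi(V^*)<\Phi(V)$. If $j(V^*)=j(V)$, then $\cE(V^*)\subseteq\cE(V)$, and the claims follow by comparing the last terms.
\end{proof}

The functions in $\cE(V)$ need not be concepts. A minimax argument, as in~\cite{GGKM}, turns them into concepts.

\begin{lemma}\label{lem:proper}
Let $\alpha,\beta\in(0,1/2)$. There is $P=O(\frac L{\alpha\beta}\log\frac L{\alpha\beta})$ with the following property. Suppose that on any set of at most $P$ points, $h$ agrees with some concept of $\cC$. Then there is a distribution $\nu_h$ on $\cC$ such that $\Pr_{c\sim\nu_h}[c(x)\ne h(x)]\le\alpha\beta$ for every $x\in\cX$.
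\end{lemma}

\begin{proof}
The sets $\{x:c(x)\ne h(x)\}$, for $c\in\cC$, form a family of VC dimension at most $L$. Given a distribution on $\cX$, apply Theorem~\ref{thm:HW} with threshold $\alpha\beta$, and take a concept that agrees with $h$ on the resulting points. This concept differs from $h$ with probability at most $\alpha\beta$. The lemma follows from the minimax theorem.
\end{proof}

\subsection{The Private Learner}\label{sec:learner}

Fix a $(d,s)$-representation of $\cC$ with no zero inner products, and let $\alpha,\beta\le1/5$. Take $P$ from Lemma~\ref{lem:proper} and $\Phi$ from~\eqref{eq:Phi}. We run $\Regions$ with this $\Phi$ and with accuracy $\alpha/s$. Let $m^*$ be its sample size, and let $\Lambda_0$ be the bound on the size of its output. Set
\[
u=\lceil\log(1/\alpha)\rceil,\qquad b=\lceil\log(t/\beta)\rceil,\qquad \Lambda=ub\Lambda_0,
\]
where $t$ is the least positive integer satisfying
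\begin{equation}\label{eq:t}
t\ge\frac{C}{\alpha^2\eps}\log\frac{t\Lambda}{\eps\delta\beta}
\end{equation}
for a sufficiently large absolute constant $C$.

The sets $\cE(V)$ are too large to be listed in full. We therefore keep only their first few elements in a shared random order, as in min-wise hashing~\cite{Broder}.

\begin{mdframed}
\textbf{Algorithm $\Learn$}

\noindent\textbf{Inputs:} $t$ groups, each consisting of $um^*+1$ labeled examples.

\noindent\textbf{Operation:}
\begin{enumerate}
\item Choose a uniformly random order of $\{0,1\}^\cX$.
\item For each group $j\in[t]$:
\begin{enumerate}
\item Set aside one example $(x_j,y_j)$. Replace every other example $(x,y)$ by $\phi_i(x)$, for an independent uniform $i\in[s]$.
\item Run $\Regions$ on $u$ disjoint sets of $m^*$ of these vectors.
\item For each nonempty output set $V$, add the first $\min\{b,|\cE(V)|\}$ elements of $\cE(V)$ to a set $\cL_j$.
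\item Let $\cL_j'=\{h\in\cL_j:h(x_j)=y_j\}$.
\end{enumerate}
\item Compute $\hat h\leftarrow\Select(\cL_1',\dots,\cL_t')$.
\item If $\hat h$ satisfies the assumption of Lemma~\ref{lem:proper}, output $\hat c\sim\nu_{\hat h}$. Otherwise, output a fixed concept.
\end{enumerate}
\end{mdframed}

\begin{theorem}\label{thm:learn}
Algorithm $\Learn$ uses $\poly(ds/\alpha)\cdot\frac1\eps\log\frac L{\eps\delta\beta}$ examples and satisfies the following.
\begin{enumerate}
\item \textbf{Privacy:} It is $(\eps,\delta)$-differentially private.
\item \textbf{Accuracy:} On i.i.d.\ examples from any distribution $\cD$, with probability at least $1-5\beta$, its output $\hat c\in\cC$ satisfies $\err_\cD(\hat c)\le\min_{c\in\cC}\err_\cD(c)+7\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\log R=O(\log L+\log\log\frac1{\alpha\beta})$. By Theorem~\ref{thm:list},
\[
m^*=\poly(ds/\alpha)\qquad\text{and}\qquad\log\Lambda_0=\poly(ds/\alpha)+O(d^3\log R).
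\]
Solving~\eqref{eq:t} gives the stated bound on the sample size $t(um^*+1)$.

\smallskip\noindent
\textbf{Privacy:} Fix the random order and the indices $i$, which are independent of the data. Replacing one example changes at most one set $\cL_j'$. On every input, each of these sets has size at most $\Lambda$. Theorem~\ref{thm:select} therefore applies, and Step 4 is post-processing.

\smallskip\noindent
\textbf{Accuracy:} Let $c^*$ minimize $\err_\cD$ over $\cC$. Let $\mu$ be the distribution of $\phi_i(x)$ in Step 2(a), and let $V^*$ be the set given by Theorem~\ref{thm:list} for $\theta_{c^*}$ and $\mu$. By a union bound over $i\in[s]$, all the concepts in $V^*$ agree with $c^*$ outside a set of points of probability at most $\alpha$. Let $h^*$ be the first element of $\cE(V^*)$ in the random order. By~\eqref{eq:realizable}, $h^*$ also agrees with $c^*$ outside that set, so
\[
\err_\cD(h^*)\le\err_\cD(c^*)+\alpha .
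\]

Call a group \emph{successful} if one of its runs outputs a set $V\supseteq V^*$ with $\Phi(V)=\Phi(V^*)$. The groups are successful independently, each with probability at least $1-10^{-u}\ge1-\alpha$. Each of the following events fails with probability at most $\beta$.

\begin{enumerate}
\item[(a)] \emph{At most $2\alpha t$ groups are unsuccessful.} This follows from Hoeffding's inequality and~\eqref{eq:t}.

\item[(b)] \emph{Every successful group has $h^*\in\cL_j$.} Condition on the outputs of $\Regions$, which are independent of the random order. Fix a successful group and a set $V$ that witnesses its success. By Corollary~\ref{cor:Phi}, $\cE(V^*)$ makes up more than half of $\cE(V)$. So, except with probability $2^{-b}\le\beta/t$, the elements taken from $\cE(V)$ include a member of $\cE(V^*)$. In that case they include its first member $h^*$. Now take a union bound over the groups.

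\item[(c)] \emph{Every $h\in\bigcup_j\cL_j$ has empirical error on $(x_j,y_j)_{j\in[t]}$ within $\alpha$ of $\err_\cD(h)$.} The union has at most $t\Lambda$ elements and is independent of these examples. Apply Hoeffding's inequality, a union bound and~\eqref{eq:t}.

\item[(d)] \emph{The count of $\hat h$ is within $\alpha t$ of the largest count.} This follows from Theorem~\ref{thm:select} and~\eqref{eq:t}.
\end{enumerate}

Suppose that all four events hold. By (a), (b) and (c), the count of $h^*$ is at least $(1-\err_\cD(h^*)-3\alpha)t$. By (d), the count of $\hat h$ is then at least $(1-\err_\cD(c^*)-5\alpha)t$.

If this last quantity is not positive, then $\err_\cD(c^*)\ge1-5\alpha$, and every concept meets the guarantee. Otherwise, $\hat h$ belongs to some $\cL_j$. Its count is at most the number of examples $(x_j,y_j)$ that it labels correctly. So (c) gives
\[
\err_\cD(\hat h)\le\err_\cD(c^*)+6\alpha .
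\]
By~\eqref{eq:realizable}, $\hat h$ satisfies the assumption of Lemma~\ref{lem:proper}. By Markov's inequality, except with probability $\beta$, the concept $\hat c$ differs from $\hat h$ on a set of probability at most $\alpha$. This completes the proof.
\end{proof}

Substituting $\alpha/7$ for $\alpha$ and $\beta/5$ for $\beta$, and removing zero inner products as described after Definition~\ref{def:rep}, we obtain the main theorem. The case $s=1$ is Theorem~\ref{thm:intro:main}.

\begin{theorem}[Restatement of Theorem~\ref{thm:intro:main}]\label{thm:main}
Let $\alpha,\beta,\eps,\delta\in(0,1)$ and $L\ge2$. Let $\cC$ be a class over a finite domain that has a $(d,s)$-representation and Littlestone dimension at most $L$. Then $\cC$ has an $(\eps,\delta)$-differentially private, proper, agnostic $(\alpha,\beta)$-learner with sample complexity
\[
\poly\left(\frac{ds}\alpha\right)\cdot\frac1\eps\log\frac L{\eps\delta\beta}.
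\]
\end{theorem}

\subsection{Privately Learning Semi-Algebraic Classes}

\begin{proof}[Proof of Corollary~\ref{cor:intro:semi}]
For each concept $c$, choose one index in $\R^r$, and let $\theta_c$ be the vector of all monomials of degree at most $\Delta$ in this index. Let $\phi_i(x)$ be the coefficient vector of the $i$-th polynomial of $x$. This is a $(\binom{r+\Delta}\Delta,s)$-representation, so Theorem~\ref{thm:main} applies.
\end{proof}

\end{document}
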